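# On Simultaneous Residual Rates of Deterministic Iterations for a Countable Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study how well one point, computed deterministically from $N$ evaluations, can approximately fix all members of a countable family of nonexpansive mappings with a common fixed point in an infinite-dimensional real Hilbert space. Mann steps give a residual of order $\sqrt{k/N}$ on the first $k$ mappings. For each $1\le q\le N^{1/3}$ we construct a Halpern-Mann's type method which, up to logarithmic factors, keeps this bound for all $k$ and improves it for $q<k<q^3$. We prove that these methods give all the best worst-case bounds for $2\le k\le N$, up to powers of $\log N$, among deterministic methods that have the optimal order on the first two mappings. In particular, such a method cannot gain more than a logarithmic factor at both $k$ and $k^3\le N$. A strong convergence theorem with rates for generalized equilibrium problems is also given.

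**Keywords :** common fixed point; countable family; evaluation complexity; generalized equilibrium problem; perturbation.
**2020 Mathematics Subject Classification :** 47H09; 47H10; 47J26; 65Y20.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and $F(T)$ is its fixed point set. For $\varphi:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem [1] has the solution set

$$EP(\varphi,A)=\{x\in C:\varphi(x,y)+\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

Under the usual assumptions this is the fixed point set of a nonexpansive mapping. Solving it together with countably many fixed point equations is therefore a common fixed point problem for a countable family $\{T_k\}$.

Most methods for this problem descend from those of Mann [2] and Halpern [3]. In 2007, Aoyama et al. [4] studied

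$$x_{n+1}=\alpha_nx+(1-\alpha_n)T_nx_n.$$

Following Chuang et al. [5], Wattanataweekul [6] considered in 2016 the perturbed scheme

$$x_{n+1}=\alpha_nw_n+\beta_ny_n+\gamma_nT_ny_n,\tag{1.1}$$

where $w_n\to w$ and $y_n$ comes from an equilibrium step. With $T_n$ replaced by an $S$-mapping built from $T_1,\dots,T_n$, it yields strong convergence for countable families [6, Theorem 3.7]. These theorems do not say how well the $k$-th equation is satisfied after a given amount of work.

For one mapping, Halpern's iteration has residual $O(1/N)$ after $N$ evaluations [7, 8], and this is optimal [9]. Firmino and Pinto [10] obtained rates for countable families under additional hypotheses on the family. Results on finite sums, such as [11], concern the residual of an average of operators. Carmon et al. [12] studied the complexity of minimizing a maximum of convex functions, but $x\mapsto\|x-Tx\|$ need not be convex.

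To state our question, let the $T_k$ be nonexpansive mappings of $H$ and put

$$\rho_k(x)=\max_{i\le k}\|x-T_ix\|.$$

An *$N$-step method* is given a starting point and a number $D>0$. It makes at most $N$ evaluations $T_iz$ and returns a point $x$. Each pair $(i,z)$, and the output, may be any deterministic function of the earlier answers. The *profile* of the method is the nondecreasing sequence

$$\varepsilon_k=\frac{\sqrt N}{D}\,\sup\rho_k(x)\qquad(k\ge2),$$

where the supremum is over all families having a common fixed point within distance $D$ of the starting point. Which profiles are possible?

A standard argument gives $\varepsilon_k=O(\sqrt k)$. One scans the mappings in order and takes a Mann step with the first $T_k$ whose residual exceeds $\nu\sqrt k$. This costs $k$ evaluations and lowers the squared distance to each solution by at least $\nu^2k/4$.

In this paper we show that the possible improvements are governed by the functions

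$$\Phi_q(k)=\begin{cases}\sqrt k,&k\le q,\\ \sqrt q,&q\le k\le q^2,\\ k/q^{3/2},&q^2\le k\le q^3,\\ \sqrt k,&k\ge q^3.\end{cases}\tag{1.2}$$

Let $N\ge3$. With an absolute constant $c$, we prove the following.

- For every $q\in[1,N^{1/3}]$, some $N$-step method has $\varepsilon_k\le c\,\Phi_q(k)\log^5N$ for all $k\ge2$ (Corollary 3.2).
- If $\dim H=\infty$, every $N$-step method has $\varepsilon_2\ge1/4$, and there is $q\in[1,N^{1/3}]$ such that $\varepsilon_2\varepsilon_k\ge\Phi_q(k)/(c\log^5N)$ for all $2\le k\le N$ (Lemma 4.1 and Theorem 4.3).

Thus, among methods whose $\varepsilon_2$ is at most a power of $\log N$, the best profiles on $2\le k\le N$ are exactly the $\Phi_q$, up to logarithmic factors. Any one index $k\le N^{2/3}$ can be given the rate $k^{1/4}/\sqrt N$, but the improvement over $\sqrt{k/N}$ is confined to one window $q<k<q^3$. We also obtain the strong convergence conclusion of [6, Theorem 3.7], with rates, for a scheme built from the new method (Theorem 3.3).

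The method couples the mappings through a graph, as in the splitting schemes of Malitsky and Tam [13] and Bredies et al. [14]. One of its two rules evaluates at running means, as in Halpern's iteration and in Cutkosky [15]. The lower bound uses a resisting oracle [16] and the device of Woodworth and Srebro [17] of assigning a link to components that have not been queried. Its main new ingredient is a pair of nonlinear switches which make three different accuracy requirements interact.

## 2 Preliminaries

Logarithms are to base 2, $a_+=\max\{a,0\}$, and $c$ denotes absolute positive constants which may change. A mapping $B$ is *$\kappa$-inverse-strongly monotone* if

$$\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2\quad\text{for all }x,y.$$

In that case $I-\tau B$ is nonexpansive for $0<\tau\le2\kappa$. If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at $0$, the mapping $B=(I-T)/2$ is $1$-inverse-strongly monotone, and

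$$\|x-Bx-p\|^2\le\|x-p\|^2-\|Bx\|^2\quad\text{for all }p\in F(T).\tag{2.1}$$

See [18] for these facts. For the bifunction $\varphi$ we assume:

(A1) $\varphi(x,x)=0$;

(A2) $\varphi(x,y)+\varphi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$;

(A4) $\varphi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([19, Lemma 2.12])**.** *Assume* (A1)-(A4) *and let $\tau>0$. For each $x\in H$ there is a unique $u=J_\tau x\in C$ with $\tau\varphi(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J_\tau$ is nonexpansive.*

**Lemma 2.2** ([20, Lemma 2.5])**.** *Let $a_n,d_n\ge0$, $\alpha_n\in[0,1]$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n+d_n$. If $\sum\alpha_n=\infty$, $\limsup\delta_n\le0$ and $\sum d_n<\infty$, then $a_n\to0$.*

The following linear recursion will produce our anchors. Fix an integer $L\ge2$. For each $P\in\{2,4,\dots,2^L\}$, form a multigraph $\Gamma_P$ on $\{0,\dots,P-1\}$ as follows. For each $u\in\{1,2,4,\dots,P/2\}$, insert the increasing path whose vertices are the multiples of $u$ together with $P-1$.

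Every vertex of every graph carries a vector $Z\in H$, initially $0$. At time $t=0,1,\dots$, the vertex $t\bmod P$ of each $\Gamma_P$ is *active*. Let $d_t\ge2$ be the total number of edges with an active end. Given an input $g_t\in H$, put

$$\gamma_t=\frac2{d_t},\qquad w_t=\gamma_t\sum(Z_{\rm other\ end}-Z_{\rm active\ end}),\qquad y_t=w_t-\gamma_tg_t,\tag{2.2}$$

where the sum is over those edges. Then add $y_t$ to the vector at every active vertex. Note that $w_t$ is known before $g_t$ is chosen. After $n$ steps, let $Q_n$ be the sum of $\|Z_i-Z_j\|^2$ over all edges of all the graphs, and let $G_n=\sum_{t<n}g_t$.

**Lemma 2.3.** *For arbitrary inputs, the following hold:*

*(i) $\sum_{t<n}\langle g_t,y_t\rangle=-Q_n/2$;*

*(ii) $\|G_n\|^2\le4L^3Q_n$;*

*(iii) $\|w_t\|\le2\sqrt{Q_t}$ and $\|y_t\|\le\sqrt{Q_t}+\sqrt{Q_{t+1}}$;*

*(iv) if $P\in\{2,4,\dots,2^L\}$ divides $n$ and $x=\frac1n\sum_{t<n}y_t$, then for every $i$,*

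$$\Big\|\sum_{t<n,\ t\equiv i\ (\mathrm{mod}\ P)}(y_t-x)\Big\|\le2\sqrt{LQ_n}.$$

*Proof.* (i) Expanding the squares gives $Q_{t+1}-Q_t=d_t\langle y_t-w_t,y_t\rangle=-2\langle g_t,y_t\rangle$.

(ii) By (2.2), $g_t$ is the sum of $Z_{\rm other}-Z_{\rm active}-y_t/2$ over the edges with an active end. Consider an edge with ends $i<j$, and let $\delta,\delta'$ be the values of $Z_i-Z_j$ before and after a step. The edge contributes $-(\delta+\delta')/2$ when $i$ is active and $(\delta+\delta')/2$ when $j$ is active. These events alternate. Hence its total contribution is $(Z_i-Z_j)/2$ if its ends have been active equally often, and $-(Z_i-Z_j)/2$ otherwise.

Each inserted path has at most one edge of the second kind. It therefore contributes $(Z_0-Z_{P-1})/2$ minus at most one edge difference. The vertices $0$ and $P-1$ are joined by a path of at most two edges. So the contribution has norm at most $2\sqrt{Q^P}$, where $Q^P$ is the part of $Q_n$ coming from $\Gamma_P$. Thus $\|G_n\|\le2L\sum_P\sqrt{Q^P}\le2L^{3/2}\sqrt{Q_n}$.

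(iii) The first bound is the Cauchy-Schwarz inequality. The second holds because $\pm y_t$ is the change of an edge difference.

(iv) Deleting the nonzero binary digits of $i$, from the lowest upwards, joins $i$ to $0$ by at most $L$ edges. Hence $\|Z_i-Z_j\|\le2\sqrt{LQ_n}$ in $\Gamma_P$. The sum in question is $Z_i-\frac1P\sum_jZ_j$. □

The last two lemmas are used for the lower bound. The first is a version of the lurking isometry argument of operator theory [21].

**Lemma 2.4.** *Let $W\oplus S$ be a finite-dimensional orthogonal sum and $f_1,\dots,f_d$ an orthonormal basis of $W$. Let $u_1,\dots,u_d$ be orthonormal, with $u_a\in\operatorname{span}\{f_1,\dots,f_{a-1}\}\oplus S$. Then there are an orthogonal operator $U$ on $W\oplus S$ and a linear operator $E:S\to W$ such that*

$$Uu_a=f_a\ \ (a\le d),\qquad U(Es+s)=Es+s\ \ (s\in S),\qquad\operatorname{tr}E^*E=d.$$

*Proof.* Let $Vz=\sum_a\langle z,u_a\rangle f_a$, and let $V_1,V_2$ be its restrictions to $W,S$. Then $V_1$ is strictly triangular and $V_1V_1^*+V_2V_2^*=I$. Put $E=(I-V_1)^{-1}V_2$. Then $V(Es+s)=Es$, that is, $\langle Es+s,u_a\rangle=\langle Es+s,f_a\rangle$ for all $a$. So the prescribed values of $U$ preserve all inner products, and they extend to an orthogonal operator. Finally,

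$$EE^*=(I-V_1)^{-1}(I-V_1V_1^*)(I-V_1^*)^{-1}=(I-V_1)^{-1}+(I-V_1^*)^{-1}-I,$$

which has trace $d$. □

**Lemma 2.5.** *Let $q\ge2$ and let $h,\tilde h$ be bounded linear functionals with $\|\nabla h\|^2\le3$ and $\|\nabla\tilde h\|^2\le3/q$. Put $\tau=(\tilde h-h)/(q-1)$ and $\theta=\min\{\tau,\tilde h_+\}$. Then the switch*

$$[h,\tilde h]=\begin{cases}h_+\nabla h&\text{where }\tau\le0,\\(\tilde h_+-\theta)\nabla h+q\theta\nabla\tilde h&\text{where }\tau\ge0\end{cases}$$

*is $1/21$-inverse-strongly monotone. So are $h\nabla h$ and $h_+\nabla h$.*

*Proof.* These mappings are continuous and piecewise linear, with pieces among

$$0,\qquad h\nabla h,\qquad q\tilde h\nabla\tilde h,\qquad\tilde h\nabla h+\tau(q\nabla\tilde h-\nabla h).$$

We claim that each piece $K$ satisfies $\|Kz\|^2\le21\langle Kz,z\rangle$ for all $z\in H$. This is clear for the first three. For the last one, $\langle Kz,z\rangle=\tilde h^2+(q-1)\tau^2$, and

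$$\|Kz\|^2\le3\big(|\tilde h|+(\sqrt q+1)|\tau|\big)^2\le3\Big(1+\frac{\sqrt q+1}{\sqrt q-1}\Big)\langle Kz,z\rangle\le21\langle Kz,z\rangle.$$

By subdividing the segment $[y,x]$, the difference of the values at $x$ and $y$ is a convex combination of vectors $K(x-y)$. Convexity of $\|\cdot\|^2$ completes the proof. □

## 3 Halpern-Mann's Type Iterations with Designed Perturbations

Let $\{T_k\}$ be nonexpansive mappings of $H$ with $\mathfrak F=\bigcap_kF(T_k)\ne\varnothing$, and put $B_k=(I-T_k)/2$. Our algorithm has a starting point $v_0$ and three parameters: a power of two $q\ge2$, a length $\nu>0$ and an integer $M\ge1$. We describe it in units in which $\nu=1$.

**The schedule.** Let $L$ be the least power of two with $L\ge8\log q$, and put $r=q^{3/2}$ and $n=2L^2q^3$. For $q<k\le q^2$, put $m_k=q^2$. For the other $k\le q^3$, let $m_k$ be the least power of two with $m_k\ge k$. Set

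$$P_k=Lm_k,\qquad R_k=q^3/m_k,\qquad\eta_k=r/R_k.$$

The $P_k$ are nondecreasing powers of two, divide $n$, and are at most $2^L$. Also $\sum_k1/P_k\le(1+\frac32\log q)/L\le1$. Hence we can successively assign to each $k\le q^3$ a residue class modulo $P_k$, disjoint from the earlier classes. The $2LR_k$ times $t<n$ in that class are the *visits* to $k$.

**A round with centre $v$.** Translate so that $v=0$, and run (2.2) from its initial state for $t<n$. Put $g_t=0$ at unassigned times. At a visit to $k$, use one of the following rules, where the index $t$ is omitted.

*Rule 1 ($k\le q$).* At the $s$-th visit, let $u_s$ be the mean of the vectors $w$ at the first $s$ visits to $k$. Put

$$a_s=B_ku_s,\qquad g=\tfrac12\big(sa_s-(s-1)a_{s-1}\big).$$

Let $W_k$ be the sum of $\|g\|^2$ over the visits to $k$ so far.

*Rule 2 ($q<k\le q^3$).* The index $k$ keeps a weight $\lambda=\lambda_k$, initially $1$, and a state $\Sigma=(S,\sigma)\in H\oplus\mathbb R$, initially $0$. Put

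$$o=S+\frac{\sigma w}{2r},\qquad w'=w-\frac o2,\qquad\alpha=\frac2{2+\gamma\lambda}.$$

Starting at $u=w'$, apply Halpern steps with the perturbed anchor $w'$,

$$u\leftarrow\alpha w'+(1-\alpha)T_ku,\tag{3.1}$$

until $a=B_ku$ and $e=w'-u-\gamma\lambda a$ satisfy $\|e\|\le\|a\|/2$. Put

$$g=\lambda a,\qquad\Sigma'=\Sigma+\Big(a,\frac{\langle a,w\rangle}{2r}\Big).$$

If $\|\Sigma'\|\le\eta_k$, call the visit *regular* and replace $\Sigma$ by $\Sigma'$. Otherwise reset $\Sigma$ to $0$ and double $\lambda$. Let $W_k=(\lambda_k-1)\eta_k^2/4$.

After each step compute $V=Q+\sum_kW_k$. As soon as $V>r^2$, the round *fails* and returns the new centre $-G/(8L^3)$. If this never happens, the round *succeeds* with the point $x=\frac1n\sum_{t<n}y_t$.

**The algorithm.** Start with the centre $v_0$ and run rounds until one succeeds, say with centre $v$ and point $x$. Then evaluate $T_kv$ for $q^3<k\le M$ in increasing order. At the first $k$ with $\|v-T_kv\|>\sqrt k$, take the Mann step $v\leftarrow(v+T_kv)/2$ and resume the rounds. If there is no such $k$, return $x$. We denote the output by $\mathcal A(v_0;q,\nu,M)$.

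**Theorem 3.1.** *Let $\{T_k\}$ be nonexpansive mappings of $H$ with $\operatorname{dist}(v_0,\mathfrak F)\le D$, and let $q,\nu,M$ be as above. Then:*

*(i) the algorithm stops after at most $c(D^2\nu^{-2}\log^6q+q^3\log^3q)+M$ evaluations;*

*(ii) its output $x$ satisfies $\|x-p\|\le\|v_0-p\|+2\nu q^{3/2}$ for all $p\in\mathfrak F$;*

*(iii) $\|x-T_kx\|\le40\nu\Phi_q(k)$ whenever $k\le M$ or $k\ge D^2/\nu^2$.*

*Proof.* Take $\nu=1$ and fix $p\in\mathfrak F$. In Steps 1-4 we consider one round, with centre $0$. Before each of its steps $V\le r^2$, so $\|w\|\le2r$ by Lemma 2.3(iii).

**Step 1:** We show that a round uses at most $cL^3q^3$ evaluations.

Put $\beta=\gamma\lambda\le\lambda$. The mapping in (3.1) is a $(1-\alpha)$-contraction and moves $u$ by $\alpha e$. Hence, after $s$ iterations,

$$\|e\|\le(1-\alpha)^s\beta\|B_kw'\|\le(1-\alpha)^s\beta\big((1+\beta)\|a\|+\|e\|\big).$$

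The stopping test holds once $(1-\alpha)^s\beta\le1/(3+2\beta)$. This takes at most $c\lambda\log(2\lambda)$ evaluations.

For $k>q$ we have $R_k\le q$. Before every step, $V\le r^2$ gives $\sum_{k>q}(\lambda_k-1)/R_k^2\le4$. Since $\lambda_k$ is a power of two, it follows that

$$\lambda_k\le4q^2,\qquad\sum_{k>q}(\lambda_k-1)R_k\le4q^3.\tag{3.2}$$

The round therefore uses at most $cL(n+8Lq^3)\le cL^3q^3$ evaluations.

**Step 2:** We show that a failed round lowers the squared distance from the centre to $p$ by at least $q^3/(16L^3)$.

We first prove that, at any time and for each $k\le q^3$,

$$\sum_{\text{visits to }k}\langle g,y-p\rangle\ge W_k.\tag{3.3}$$

For Rule 1, write $\hat a_s=sa_s-(s-1)a_{s-1}$, and similarly for other sequences. Direct expansion gives

$$\sum_{s\le j}\langle\hat a_s,\hat z_s\rangle=j\langle a_j,z_j\rangle+\sum_{s=2}^js(s-1)\langle a_s-a_{s-1},z_s-z_{s-1}\rangle.$$

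Take $z_s=u_s-p-a_s$. The right side is nonnegative because $B_k$ is $1$-inverse-strongly monotone. Since $\hat u_s=w$ and $\hat a_s=2g$, we get $\sum\langle g,w-p\rangle\ge2\sum\|g\|^2$. As $y=w-\gamma g$ and $\gamma\le1$, (3.3) follows.

For Rule 2, we have $y=u+o/2+e$ and $\|\Sigma'\|^2-\|\Sigma\|^2\le2\langle a,o\rangle+2\|a\|^2$. Therefore

$$\langle a,y-u\rangle+\|a\|^2\ge\tfrac14\big(\|\Sigma'\|^2-\|\Sigma\|^2\big).\tag{3.4}$$

The left side is at most $\langle a,y-p\rangle$. Call the visits that use one value of $\lambda$ an *epoch*. The right side of (3.4) telescopes within each epoch. So a completed epoch contributes at least $\lambda\eta_k^2/4$ to (3.3), and the current epoch contributes a nonnegative amount. The weights of the completed epochs sum to $\lambda_k-1$, which proves (3.3).

Summing (3.3) over $k$ and using Lemma 2.3(i), we obtain $-\langle G,p\rangle\ge V/2$. By Lemma 2.3(ii),

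$$\Big\|-\frac G{8L^3}-p\Big\|^2\le\|p\|^2-\frac V{8L^3}+\frac{4L^3V}{64L^6}=\|p\|^2-\frac V{16L^3}.$$

At a failure $V>q^3$, as required.

**Step 3:** We show that a successful round gives $\|x-T_kx\|\le12\sqrt k$ for $k\le q$.

By Lemma 2.3(iii) and (iv), for all $t<n$ and all $k\le q^3$,

$$\|y_t\|\le2r,\qquad\|x\|\le2r,\qquad\Big\|\sum_{\text{visits to }k}(y-x)\Big\|\le Lr.\tag{3.5}$$

Let $k\le q$, and let $j=2Lr^2/m_k$ be its number of visits. Since $W_k\le r^2$, we have $\sum\|g\|\le r\sqrt j$ over these visits. Thus

$$\|a_j\|\le\frac{2r}{\sqrt j},\qquad\|u_j-x\|\le\frac{Lr}j+\frac r{\sqrt j}.$$

As $B_k$ is nonexpansive, $\|B_kx\|\le4\sqrt{m_k}\le6\sqrt k$.

**Step 4:** We show that a successful round gives $\|B_kx\|\le10\eta_k$ for $q<k\le q^3$.

Write $b=B_kx$ and $\eta=\eta_k$. By (3.2) there are at most $L$ epochs. So the number $j$ of regular visits is at least $2LR_k-L\ge LR_k$. In particular $L\le j$ and $Lr\le j\eta$.

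Combine $\|a-b\|^2\le\langle a-b,u-x\rangle$ with (3.4) and $\langle a,y\rangle\le\langle a,w\rangle$. This gives

$$\|b\|^2\le\langle a,2b-x\rangle+\langle a,w\rangle-\tfrac14\big(\|\Sigma'\|^2-\|\Sigma\|^2\big)-\langle b,u-x\rangle.\tag{3.6}$$

Over the regular visits of one epoch, $\|\sum a\|\le\eta$ and $\sum\langle a,w\rangle\le2r\eta$, and the increments of $\|\Sigma\|^2$ have a nonnegative sum. At a regular visit $\|a\|\le2\eta$ and $\|o\|\le2\eta$, so $\|u-y\|\le2\eta$. Hence (3.5) gives

$$\Big\|\sum_{\rm regular}(u-x)\Big\|\le Lr+4Lr+2j\eta\le7j\eta.$$

Summing (3.6) over all regular visits and dividing by $j$, we get $\|b\|^2\le9\eta\|b\|+4\eta^2$. So $\|b\|\le10\eta$.

**Step 5:** We complete the proof.

A scan that is interrupted at $k>q^3$ uses at most $k$ evaluations. By (2.1) it lowers the squared distance to $p$ by at least $k/4$. By Steps 1 and 2, each round that is followed by another one costs, together with its scan, at most $cL^6$ times the decrease that it produces. A final round and its scan cost at most $cL^3q^3+M$. This proves (i).

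The distance from the centre to $p$ never increases, and $\|x-v\|\le2r$ for the final centre $v$. This proves (ii).

For $k\le q^3$, (iii) follows from Steps 3 and 4, since $\eta_k\le2\Phi_q(k)$ for $q<k\le q^3$. Let $k>q^3$. If $k\le M$, then $\|x-T_kx\|\le\sqrt k+4r\le5\sqrt k$. If $k\ge D^2$, then $\|x-T_kx\|\le2D+4r\le6\sqrt k$ by (ii). □

Choosing the parameters according to the budget, we get the following result.

**Corollary 3.2.** *For $N\ge3$ and $1\le q\le N^{1/3}$, there is an $N$-step method with*

$$\varepsilon_k\le c\,\Phi_q(k)\log^5N\quad\text{for all }k\ge2.$$

*Proof.* For $N$ below an absolute constant, return the starting point. Otherwise let $q'$ be the largest power of two not exceeding $\min\{2q,c_1N^{1/3}/\log N\}$. Put $\nu=c_2D\log^3N/\sqrt N$ and $M=\lceil D^2/\nu^2\rceil$. For small $c_1$ and large $c_2$, computing $\mathcal A(v_0;q',\nu,M)$ takes at most $N$ evaluations. The function $\Phi_q$ is nondecreasing, and

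$$\Phi_{q'}\le\max\{q/q',q'/q\}^{3/2}\,\Phi_q\le c\,\Phi_q\log^{3/2}N.$$

Now apply Theorem 3.1(iii). □

Next we use the algorithm in place of the equilibrium step and the $S$-mapping in (1.1).

**Theorem 3.3.** *Let $\varphi$ satisfy* (A1)-(A4)*, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $\{S_k\}$ be nonexpansive mappings of $C$ into $H$ with $\mathfrak F:=\bigcap_kF(S_k)\cap EP(\varphi,A)\ne\varnothing$. Fix $\tau\in(0,2\alpha]$ and put $T_1=J_\tau(I-\tau A)P_C$ and $T_{k+1}=S_kP_C$, where $P_C$ is the metric projection. For $x_1\in H$, define*

$$\begin{cases}y_n=\mathcal A(x_n;q_n,2^{-n},4^n),\\x_{n+1}=\alpha_nw_n+(1-\alpha_n)y_n.\end{cases}$$

*Assume that*

*(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $w_n\to w$ in $H$;*

*(iii) the $q_n\ge2$ are nondecreasing powers of two with $\sum2^{-n}q_n^{3/2}<\infty$.*

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_{\mathfrak F}w$. Moreover, there is $b$, independent of $n$ and $k$, such that $y_n$ is reached after at most $b\,4^n\log^6q_n$ evaluations in total, and $\rho_k(y_n)\le b\,2^{-n}\Phi_{q_n}(k)$ for all $k$.*

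*Proof.* The $T_k$ are nonexpansive. Since $F(T_1)=EP(\varphi,A)\subset C$, their common fixed point set is $\mathfrak F$. Put $p=P_{\mathfrak F}w$ and $d_n=2^{1-n}q_n^{3/2}$. Theorem 3.1(ii) gives $\|y_n-p\|\le\|x_n-p\|+d_n$. Hence

$$\|x_{n+1}-p\|\le\max\{\|w_n-p\|,\|x_n-p\|\}+d_n,$$

and both sequences are bounded.

Since $q_n^3=O(4^n)$, Theorem 3.1 gives the evaluation count, and the residual bound for $k\le4^n$. For $k>4^n$, the residuals are bounded and $2^{-n}\Phi_{q_n}(k)$ is bounded away from $0$. So the residual bound holds for all $k$.

By demiclosedness, all weak cluster points of $\{y_n\}$ lie in $\mathfrak F$. Also $x_{n+1}-y_n\to0$. Thus $\limsup\langle w_n-p,x_{n+1}-p\rangle\le0$. Finally,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle w_n-p,x_{n+1}-p\rangle+O(d_n).$$

Lemma 2.2 gives $x_n\to p$, and then $y_n\to p$. □

## 4 Optimality of the Rates

In this section $\dim H=\infty$ and $N\ge3$, and $\{\varepsilon_k\}$ is the profile of an arbitrary $N$-step method. We may take the starting point to be $0$. The mappings are constructed while the method runs. A *fresh vector* is a unit vector orthogonal to all vectors chosen earlier, to all points queried so far (including the current one), and to the output if it is already known.

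**Lemma 4.1.** *We have $\varepsilon_2\ge1/4$.*

*Proof.* Fix a unit vector $e_1$. Choose a fresh $e_{t+1}$ at the $t$-th query, padding to $N$ queries, and a fresh $e_{N+2}$ after the output $z$. Put $a=D/\sqrt{N+2}$. Let $T_1$ be the projection onto $\{x:\langle x,e_1\rangle=a\}$. Let $T_2$ be the linear isometry that shifts $e_1,\dots,e_{N+2}$ cyclically forward and fixes their orthogonal complement. Let the other mappings be $I$.

The $t$-th answer depends only on $e_1,\dots,e_{t+1}$, so the construction is consistent. The point $a\sum e_t$ is a common fixed point of norm $D$. Finally, $\|z-T_1z\|=|\langle z,e_1\rangle-a|$ and $\|z-T_2z\|\ge|\langle z,e_1\rangle|$. So $\rho_2(z)\ge a/2$. □

Put $\Psi_q(l)=\min\{\sqrt l,\,l/q^{3/2}\}$, so that

$$\Phi_q(k)=\max\big\{\sqrt{\min\{k,q\}},\ \Psi_q(k)\big\}.\tag{4.1}$$

**Proposition 4.2.** *Let $\Lambda=c\log^{5/2}N$ with a sufficiently large absolute $c$. Let $q,k,l$ be integers with $q,k\ge2$, $q^3\le8N$ and $3\le l\le N$. Then at least one of the following holds:*

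$$\text{(a) }\ \varepsilon_k\ge\frac{\sqrt q}\Lambda,\qquad\text{(b) }\ \varepsilon_2\ge\frac{\sqrt{k/q}}\Lambda,\qquad\text{(c) }\ \varepsilon_l\ge\frac{\Psi_q(l)}\Lambda.$$

*If $q^3\ge N$, then* (c) *holds.*

*Proof.* For $k=q^2$, (b) implies (a). Since the profile is nondecreasing, we may therefore assume $k\le q^2$. Put

$$\beta=\sqrt{k-1},\quad g=\Big\lfloor\frac{l-1}2\Big\rfloor,\quad t=\Big\lceil\frac{q^3}g\Big\rceil,\quad n=tg,\quad K=\Big\lceil\frac Nn\Big\rceil,\quad L=5+\lceil\log N\rceil.$$

Then

$$\beta\le q,\qquad n\ge q^3,\qquad Kn\le10N,\qquad g\ge l/4,\qquad\sqrt{g/t}\ge\Psi_q(l)/6.\tag{4.2}$$

By scaling, assume $D=8\sqrt{LN}$. Add dummy queries so that there are $Kn$ in all, and divide them into $Kt$ *stages* of $g$ queries.

For $1\le j\le K$, let $j^-$ be $j$ with its lowest nonzero binary digit replaced by $0$. *Block $j$* consists of the stages $j^-t+1,\dots,jt$. A stage lies in at most one block of each length, and so in at most $L$ blocks.

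**Step 1:** We describe the mappings, leaving some choices to Step 2.

We use the following coordinate functionals of an orthonormal system:

$$\xi_\sigma\ \ (0\le\sigma\le Kt),\qquad\mu_\sigma\ \ (1\le\sigma\le Kt),$$

$$\omega_j,\ \omega'_j,\ \zeta_{ji},\ s_{ji},\ s'_{ji}\qquad(1\le j\le K,\ 2\le i\le k).$$

Put $Y_\sigma=\xi_\sigma/\sqrt n$ if $t$ divides $\sigma$, and $Y_\sigma=\xi_\sigma/\sqrt g$ otherwise. Put $X_j=Y_{jt}$ and $b_{ji}=\zeta_{ji}/\sqrt n$. Each stage will have a set $I_\sigma\subset\{2,\dots,l\}$, and each block will have an index $i_j\in\{2,\dots,k\}$. Write $b_j,s_j,s'_j$ for $b_{ji},s_{ji},s'_{ji}$ with $i=i_j$. Define

$$\ell_\sigma=\sqrt g\,(Y_{\sigma-1}-Y_\sigma)+\mu_\sigma,$$

$$h_{ji}=X_{j^-}-qb_{ji}-s_{ji},\qquad\tilde h_j=X_{j^-}-X_j-q(b_j-X_j)+\omega_j/\sqrt q,$$

$$h'_{ji}=\beta b_{ji}-s'_{ji},\qquad\tilde h'_j=\beta(b_j-X_j)+\omega'_j/\sqrt q.$$

By (4.2), the gradients of $\ell_\sigma,h_{ji},h'_{ji}$ have squared norm at most $3$. Those of $\tilde h_j,\tilde h'_j$ have squared norm at most $3/q$.

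For $i\ge2$, let $B_i$ be the sum of the terms assigned to it by these rules.

- Assign $\ell_\sigma\nabla\ell_\sigma$ to $B_i$ for each $i\in I_\sigma$.
- For each $j$ and each $i\in\{2,\dots,k\}$ other than $i_j$, assign $(h_{ji})_+\nabla h_{ji}$ to $B_i$ and $(h'_{ji})_+\nabla h'_{ji}$ to $B_2$.
- For each $j$ and $i=i_j$, assign $[h_{ji},\tilde h_j]$ to $B_i$ and $[h'_{ji},\tilde h'_j]$ to $B_2$.

For the two switches, the functional $\tau$ of Lemma 2.5 is, respectively,

$$\tau_j=X_j+\frac{s_j+\omega_j/\sqrt q}{q-1},\qquad\tau'_j=\frac{s'_j-\beta X_j+\omega'_j/\sqrt q}{q-1}.\tag{4.3}$$

At most $1+\log K$ indices $j$ have the same $j^-$. Hence each basis vector occurs in at most $L$ terms of $B_i$. By Lemma 2.5 and the Cauchy-Schwarz inequality, $B_i$ is $\kappa$-inverse-strongly monotone with $\kappa=1/(21L)$.

Each block $j$ has $k$ subspaces, called *channels*. For $2\le i\le k$, the coordinate line of $s_{ji}$ is a channel belonging to the index $i$. The coordinate space of $s'_{j2},\dots,s'_{jk}$ is one further channel, belonging to the index $2$.

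Each channel $S$ will receive a space $W$ and operators $U,E$ as in Lemma 2.4. The spaces $W$ are orthogonal to each other and to the coordinate vectors above. Let $U_i$ act as $U$ on $W\oplus S$ for each channel belonging to $i$, and as the identity on the orthogonal complement. Define

$$T_i=U_i(I-\kappa B_i)\qquad(i\ge2).$$

Let $T_1$ be the projection onto the affine subspace given by

$$X_0=1,\qquad\mu_\sigma=0,\qquad\omega_j=\omega'_j=s_j=0,\qquad s'_j=2\beta X_j\qquad(\sigma,j\ge1).\tag{4.4}$$

These equations have mutually orthogonal normals. All the $T_i$ are nonexpansive.

**Step 2:** We make the choices consistently with the run, so that the output $z$ has $X_K(z)=0$.

Choose the vector for $\xi_0$ at the start. At the end of stage $\sigma$, choose fresh vectors for $\xi_\sigma$ and $\mu_\sigma$. Let $I_\sigma$ consist of the indices in $\{2,\dots,l\}$ that were not queried in that stage. Then $|I_\sigma|\ge(l-1)/2$.

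Choose fresh vectors for the $\zeta_{ji}$ when block $j$ begins, and for $\omega_j,\omega'_j,s_{ji},s'_{ji}$ when it ends. Until it ends, treat its channels as abstract Euclidean spaces with the given bases.

Consider a query $(i,y)$ in stage $\sigma$. Every coordinate whose vector is chosen later vanishes at $y$. This has the following consequences.

- We have $\ell_{\sigma'}(y)=0$ for $\sigma'>\sigma$, and $i\notin I_\sigma$.
- All terms of blocks that have not begun vanish at $y$.
- For a block in progress, $\tau_j(y)=\tau'_j(y)=0$. So its switches have the same values as the ordinary terms, whatever $i_j$ will be.
- Every equation in (4.4) that involves a vector not yet chosen holds at $y$.

Thus $T_1y$ is determined. For $i\ge2$, the vector $y-\kappa B_iy$ is determined, with its components in the channels in progress expressed in their abstract bases. It remains to specify $U$ for those channels belonging to $i$.

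For such a channel $S$, suppose that $u_1,\dots,u_d$ and $f_1,\dots,f_d$ have been chosen, where initially $d=0$. The component $y'$ of $y-\kappa B_iy$ in $W\oplus S$ is a known element of $\operatorname{span}\{f_1,\dots,f_d\}\oplus S$. If $y'\notin\operatorname{span}\{u_1,\dots,u_d\}$, obtain $u_{d+1}$ from $y'$ by the Gram-Schmidt process and choose a fresh $f_{d+1}$. In either case, the requirement $Uu_a=f_a$ determines $Uy'$ as a combination of vectors already chosen. This determines the answer.

When the block ends, let $W$ be the span of the $f_a$, and complete $U$ and define $E$ by Lemma 2.4. Let $n_j$ be the number of queries in block $j$. For the channel of $s'_{j2},\dots,s'_{jk}$ we have $\operatorname{tr}E^*E\le n_j$. So we can now choose $i_j$ such that

$$\|E\nabla s'_j\|^2\le n_j/(k-1).\tag{4.5}$$

All answers agree with the final mappings. The vector for $\xi_{Kt}$ is chosen after the output is known, so $X_K(z)=0$.

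**Step 3:** We show that there is a common fixed point $p$ with $\|p\|\le D$.

Let $p$ have $Y_\sigma=1$ and $\mu_\sigma=\omega_j=\omega'_j=0$ for all $\sigma,j$, and

$$(b_{ji},s_{ji},s'_{ji})=\begin{cases}(0,1,0),&i\ne i_j,\\(1,0,2\beta),&i=i_j.\end{cases}$$

If $s$ is the component of $p$ in a channel, let its component in the corresponding $W$ be $Es$. Let $p$ have no other components. Then (4.4) holds, every term of every $B_i$ vanishes at $p$, and $U_ip=p$.

The coordinates $\xi_\sigma$ contribute at most $3Kn$ to $\|p\|^2$. The other named coordinates contribute at most $K(n+5q^2)\le4Kn$. In block $j$, the spaces $W$ of the channels $s_{ji}$ contribute at most the sum of their dimensions. This sum is at most $n_j$, because each query concerns one index. By (4.5), the space $W$ of the remaining channel contributes at most $4n_j$. Since $\sum_jn_j\le LKn$ and $L\ge7$,

$$\|p\|^2\le(7+5L)Kn\le60LN\le D^2.$$

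**Step 4:** We show that (a), (b) and (c) cannot all fail.

From now on, all functionals and residuals are evaluated at $z$. By Step 3, $\rho_m/\kappa\le168L^{3/2}\varepsilon_m$ for every $m\ge2$. Put $\delta=1/(16L)$. If the constant in $\Lambda$ is large enough, the failures of (a), (b) and (c) imply, respectively,

$$\rho_k/\kappa\le\delta\sqrt q,\qquad\rho_2/\kappa\le\delta\beta/\sqrt q,\qquad\rho_l/\kappa\le\delta\Psi_q(l).\tag{4.6}$$

The operators $U_i$ do not change the coordinates $\mu_\sigma,\omega_j,\omega'_j$. Each of these occurs in at most one term of $B_i$. In particular, for $i\in I_\sigma$, the $\mu_\sigma$-coordinate of $z-T_iz$ is $\kappa\ell_\sigma$. Summing the squares over $2\le i\le l$ gives $\sum_\sigma\ell_\sigma^2\le2(\rho_l/\kappa)^2$.

The residual of $T_1$ gives $\sum_\sigma\mu_\sigma^2\le\rho_l^2$ and $|X_0-1|\le\rho_l/\sqrt n$. By the Cauchy-Schwarz inequality, (4.2) and the third bound in (4.6),

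$$|X_0-1|\le2\delta,\qquad|X_j-X_{j-1}|\le3\sqrt{t/g}\;\rho_l/\kappa\le18\delta.\tag{4.7}$$

If $q^3\ge N$, then $K=1$, and (4.7) already contradicts $X_K=0$. This proves the last assertion of the proposition.

In general, we claim that

$$X_j\ge\tfrac12\quad\Longrightarrow\quad X_j\ge X_{j^-}-4\delta.\tag{4.8}$$

The residual of $T_1$ gives $|\omega_j|,|\omega'_j|,|s_j|\le\rho_2$ and $|s'_j-2\beta X_j|\le2\rho_2$. Here $\rho_2\le\delta\beta/\sqrt q\le\delta\sqrt q$. If $X_j\ge1/2$, then (4.3) yields

$$\tau_j\ge\frac14,\qquad\tau'_j\ge\frac\beta{4q}.$$

The $\omega_j$-coordinate of $B_{i_j}z$ is therefore $\sqrt q\min\{\tau_j,(\tilde h_j)_+\}$. Likewise, the $\omega'_j$-coordinate of $B_2z$ is $\sqrt q\min\{\tau'_j,(\tilde h'_j)_+\}$. Since $\delta<1/4$, the first two bounds in (4.6) force $\tilde h_j\le\delta$ and $\tilde h'_j\le\delta\beta/q$. Consequently

$$X_{j^-}-X_j-q(b_j-X_j)\le2\delta,\qquad q(b_j-X_j)\le2\delta.$$

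Adding these inequalities proves (4.8).

Let $d(j)\le L$ be the number of nonzero binary digits of $j$. We prove by induction that $X_j\ge1-2\delta-4\delta\,d(j)$. For $j=0$ this is (4.7). If it holds below $j$, then (4.7) gives $X_j\ge1-(20+4L)\delta\ge1/2$. Now (4.8) and $d(j)=d(j^-)+1$ complete the induction. Hence $X_K>0$, contrary to Step 2. □

We can now prove the converse of Corollary 3.2.

**Theorem 4.3.** *Let $\dim H=\infty$ and $N\ge3$. For every $N$-step method there is $q\in[1,N^{1/3}]$ such that*

$$\varepsilon_2\,\varepsilon_k\ge\frac{\Phi_q(k)}{c\log^5N}\quad\text{for all }2\le k\le N.$$

*Proof.* We may assume $\varepsilon_2<\infty$ and $\Lambda\ge4$. Let $q_0\ge2$ be the least integer for which (c) holds for all $3\le l\le N$. By Proposition 4.2, $q_0\le\lceil N^{1/3}\rceil$. Put $q=q_0-1$. Then $\Psi_{q_0}\ge\Psi_q/3$. Using Lemma 4.1 for $k=2$, we get

$$\varepsilon_k\ge\frac{\Psi_q(k)}{3\Lambda}\qquad(2\le k\le N).\tag{4.9}$$

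Fix $k$ and put $m=\min\{q,\,k/(2\Lambda\varepsilon_2)^2\}$. Suppose $m\ge2$, and apply Proposition 4.2 with $\lfloor m\rfloor$ in place of $q$. By the minimality of $q_0$, we can choose $l$ so that (c) fails. By the definition of $m$, (b) fails. So (a) gives

$$\varepsilon_k\ge\frac{\sqrt m}{2\Lambda}.\tag{4.10}$$

If $m<2$, then (4.10) follows from Lemma 4.1. Since $\Lambda\varepsilon_2\ge1$, the relations (4.1), (4.9) and (4.10) give $\varepsilon_k\ge\Phi_q(k)/(4\Lambda^2\varepsilon_2)$. □

**Corollary 4.4.** *Let $\dim H=\infty$ and $N\ge3$.*

*(i) If $k\ge2$ and $k^3\le l\le N$, every $N$-step method satisfies*

$$\max\Big\{\frac{\varepsilon_k}{\sqrt k},\frac{\varepsilon_l}{\sqrt l}\Big\}\ge\frac1{c\,\varepsilon_2\log^5N}.$$

*(ii) For each single $k$ with $2\le k\le N^{2/3}$, the infimum of $\varepsilon_k$ over all $N$-step methods lies between $k^{1/4}/(c\log^{5/2}N)$ and $c\,k^{1/4}\log^5N$.*

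*(iii) Fix $0\le a<1/2$, $b>0$ and $0<\delta\le1$. For all large $N$, no $N$-step method has $\varepsilon_k\le k^a\log^bN$ for all $2\le k\le N^\delta$.*

*Proof.* (i) For every $q$, either $k\le q$ or $l\ge q^3$. So $\Phi_q(k)=\sqrt k$ or $\Phi_q(l)=\sqrt l$, and Theorem 4.3 applies.

(ii) For the upper bound take $q=\sqrt k$ in Corollary 3.2. For the lower bound use Lemma 4.1 if $k=2$. Otherwise apply Proposition 4.2 with $l=k$ and $q=\lceil\sqrt k\rceil$. Each alternative gives $\varepsilon_k\ge k^{1/4}/(3\Lambda)$.

(iii) Apply (i) with $k=\lfloor N^{\delta/3}\rfloor$ and $l=k^3$. □

**Remark 4.5.** *(1) The lower bounds impose no restriction on memory or on the form of the queries. In particular, they apply to deterministic schemes built from $S$-mappings or $W$-mappings when each evaluation of a member of the family is counted.*

*(2) Theorem 4.3 matches Corollary 3.2, up to logarithmic factors, when $\varepsilon_2$ is at most a power of $\log N$. We have not determined all profiles of methods that give up a power of $N$ on the first two mappings. The lower bounds are proved for deterministic methods only.*
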